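# The Price of Social Learning in Private Data Collection with Capped Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the market of Akbay, Wang and Zhang, a data collector pays $N$ privacy-aware users for reports about a binary state. Each user holds a private signal and noisy copies of her friends' signals, on a random graph that the collector does not know. Those authors found that social learning lowers the cost of data. We show that at near-optimal accuracy it can raise the cost by a polynomial factor, and we determine that factor.

We assume bounded degrees, positive copying noise, strategies that do not use friends' identities, and no pay for non-participants. Each payment lies in $[0,B]$. If every user's own signal outweighs all of her friends' signals together, then every error exponent below the centralized one costs $O(N)$ in total, with a constant cap. Otherwise, on an explicit interval of exponents just below the centralized one, the minimum total payment is
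$$\Theta\big(N^{3/2}/\sqrt{\ln B}\big)\qquad\text{for } N^{1/2+\gamma}\le B\le e^N,$$
where $\gamma>0$ is any constant. A cap below a small multiple of $\sqrt N$ makes these exponents unattainable. The lower bound covers all mechanisms and all Bayesian-Nash equilibria, including asymmetric ones. The matching mechanism audits each user through friends whom the collector cannot identify.

## 1 Introduction

A platform that buys personal opinions cannot verify what it is told, and its users care about what their reports reveal. Those users also talk to each other. Akbay, Wang and Zhang [1] built a market model with these three features. They designed a majority-based mechanism and derived upper bounds on the total payment needed for a given accuracy. The bound is arbitrarily small for loose targets and linear in $N$ for tighter ones. This paper asks how far that linear bound can be extended, by any mechanism, when individual payments are limited.

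### 1.1 Data Collection, Social Learning and Disclosure

Suppose users are rewarded for agreeing with the majority. A user whose friends are nearly unanimous will report their view and ignore her own signal. She bears no privacy cost, which is why data can be cheap in [1]. But her signal then reaches the collector only through noisy copies, and this loss matters when he wants nearly the best possible accuracy.

To buy her signal, he must reward something that it predicts better than her friends' signals do. The natural candidate is what her friends have heard about her. However, he does not know which of the other reports come from her friends.

### 1.2 Challenges

Without social learning, the other reports matter to a user only through the state. Every mechanism then reduces to one in which a genie reveals the state [14]. Here that reduction fails. A lower bound must handle arbitrary functions of dependent reports, different strategies for different users, and large prizes on rare events. It must also handle exponentially small error probabilities, which a central limit theorem does not control. An upper bound must produce an exact equilibrium for finite $N$.

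### 1.3 Relevant Work

The closest work is [1] and its predecessor by Wang, Ying and Zhang [14]. The latter gives asymptotically tight payment bounds without social learning. We take from these papers the model, the majority reward, and the reduction of best responses to randomized response. We know of no earlier lower bound on payments in the market of [1]. Other bounds for buying private data concern trusted curators or private valuations [7, 8, 12].

Several of our ideas have precedents elsewhere:

- Scoring a report against correlated reports goes back to Crémer and McLean [5] and to peer prediction [10]. Robert [13] showed that limited liability obstructs it when correlation is weak.
- Placing large incentives on tail events is an idea of Mirrlees [11].
- Chen, Feng and Yu [4] score users against their friends, but their mechanism knows the graph.
- The scale $N^{-1/2}$ is familiar from bounds on influence in large games [2] and from privacy amplification by shuffling [6]. Our Lemma 5 is an analogue for a hidden graph, proved by the switching method [15].

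### 1.4 Summary of Main Results

Let $\Lambda$ be the weight of a private signal, measured in friends' signals, and let $D_{\max}$ be the largest degree. Let $r_{\max}$ be the error exponent of a collector who sees every private signal. Under the assumptions of Section 2, we prove the following.

- If $D_{\max}<\Lambda$, every exponent below $r_{\max}$ costs $O(N)$ with a constant cap (Theorem 1).
- For any $D_{\max}$, every such exponent costs $O(N^{3/2}/\sqrt{\ln B})$ when $N^{1/2+\gamma}\le B\le e^N$ (Theorem 2).
- If $D_{\max}\ge\Lambda$, that order is necessary for every exponent above an explicit $r_*<r_{\max}$. The cap must also be $\Omega(\sqrt N)$ (Theorem 3).

Sections 2 and 3 give the model and the game. Section 4 presents the mechanisms, and Section 5 the lower bound. Proofs are in the appendices.

## 2 System Model

### 2.1 Private Signal and Group Signals

The state $W\in\{0,1\}$ has a prior $P_W$ with full support. Given $W$, the signals $S_1,\dots,S_N$ are independent, and each equals $W$ with probability $\theta_0\in(1/2,1)$.

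The graph $\mathcal G$ follows the configuration model and is independent of the state and signals. Degrees $D_i$ are drawn independently from a distribution $\rho$ with finite support, whose largest point is $D_{\max}$. User $i$ receives $D_i$ stubs, and the stubs are paired uniformly at random. We condition on the pairing being complete and giving a simple graph. Throughout, $N$ is large and even, so this event has probability bounded away from zero [3]. The collector knows $\rho$ but not $\mathcal G$. We write $G_i$ for the set of friends of $i$.

Each stub carries a copy of the signal of the friend at its other end, flipped independently with probability $\alpha\in(0,1/2)$. User $i$'s copies, listed in stub order, form her group signal $C_i$. Her type is $T_i=(S_i,C_i)$. Put
$$\theta_1=\theta_0(1-\alpha)+(1-\theta_0)\alpha,\qquad \lambda_j=\ln\frac{\theta_j}{1-\theta_j}\quad(j=0,1),\qquad \Lambda=\frac{\lambda_0}{\lambda_1}>1.$$
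In the notation of [1], $\Lambda=2\bar A$. If $c\in\{0,1\}^k$ contains $f$ ones, the type $(s,c)$ has log-likelihood ratio
$$(2s-1)\lambda_0+(2f-k)\lambda_1. \tag{1}$$

### 2.2 Reporting Strategies and Payments

As in [1], a strategy $\sigma_i$ maps types to distributions of a report $X_i\in\{0,1,\bot\}$, where $\bot$ means non-participation. In particular, strategies and beliefs do not use the identities of friends. Different users may use different strategies.

A mechanism with cap $B\ge1$ consists of functions $R_i:\{0,1,\bot\}^N\to[0,B]$, with $R_i=0$ when $X_i=\bot$.

### 2.3 Data Privacy Model

The privacy level of user $i$ at group signal $c$ is
$$\zeta_i(c)=\max_{x,s}\ \ln\frac{\sigma_i(x\mid s,c)}{\sigma_i(x\mid 1-s,c)},$$
with $0/0=1$. It costs her $g(\zeta_i(c))$. The function $g$ is convex, continuously differentiable and strictly increasing, with $g(0)=0$ and $g(\infty)=\infty$.

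A strategy is *non-disclosive* at $c$ if $\zeta_i(c)=0$. It is a *randomized response* at $c$ if it reports $S_i$ flipped with some probability $q(c)$.

**Conventions.** The letter $K$ denotes a large constant that may change from line to line. Constants depend only on $P_W,\theta_0,\alpha,\rho,g$ and on parameters fixed beforehand. They never depend on $N$, $B$ or the strategies. We consider only types whose degree lies in the support of $\rho$. Each of these has probability bounded away from zero in both states.

## 3 Bayesian Game Formulation

A profile is a Bayesian-Nash equilibrium (BNE) if each $\sigma_i$ maximizes $\mathbb E[R_i(X)-g(\zeta_i(C_i))]$ given the other strategies. Let $P_{\rm err}$ be the error probability of the maximum a posteriori estimate of $W$ from $X$. Define
$$\mathcal L_B(r)=\inf\Big\{\sum_i\mathbb E R_i(X):\ R\text{ has cap }B,\ \sigma\text{ is a BNE of }R,\ P_{\rm err}\le e^{-rN}\Big\},$$
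with $\inf\emptyset=\infty$. This is the design problem of [1, Section 5.1], with a cap added. The centralized exponent and the scale that governs our bounds are
$$r_{\max}=-\ln\big(2\sqrt{\theta_0(1-\theta_0)}\big),\qquad \tau=\min\Big\{1,\sqrt{\ln(NB)/N}\Big\}.$$

A user's incentives are summarized by
$$\Delta_i(t)=\mathbb E\big[R_i(1,X_{-i})-R_i(0,X_{-i})\mid T_i=t\big].$$

**Lemma 1.** (a) *In a BNE, $\mathbb E R_i(x,X_{-i})\le\mathbb E R_i(X)$ for $x\in\{0,1\}$. If $\zeta_i(c)>0$, then*
$$\max_s\Delta_i(s,c)\ge g(\zeta_i(c)),\qquad \min_s\Delta_i(s,c)\le-g(\zeta_i(c)).$$

(b) *Fix $L\ge1$ and $q_0\in(0,1/2)$, and let $H$ be large enough. If $H\le(2s-1)\Delta_i(s,c)\le LH$ for both $s$, then a randomized response with flip probability in $(0,q_0]$ is a best response at $c$. This probability is a continuous function of the two values $\Delta_i(s,c)$.*

**Lemma 2.** *Suppose $n$ users always play randomized responses with flip probabilities at most $q_0$. Then $(e^{-r_{\max}}+q_0e^{\lambda_0/2})^n$ is an upper bound on each of the following:*

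- *the error of their majority vote, in either state;*
- *the Bhattacharyya coefficient of the two conditional laws of $X$;*
- *$P_{\rm err}$.*

The problem in [1] is also restated there with the Bhattacharyya coefficient in place of $P_{\rm err}$. That constraint is stronger, and our mechanisms meet it through Lemma 2. So all our theorems hold for both versions.

## 4 Data Collector's Payment Mechanism

### 4.1 Rewarding Agreement with the Majority

When friends cannot outweigh a private signal, the majority reward of [1, 14] is enough. The case $D_{\max}=0$ is the market without social learning.

**Theorem 1.** *If $D_{\max}<\Lambda$ and $r<r_{\max}$, there is a constant $K$ such that $\mathcal L_K(r)\le KN$ for all large $N$.*

### 4.2 Auditing through Unidentified Friends

Assume $D_{\max}\ge1$, and fix $\eta\in(0,1/2)$. The first $\lfloor\eta N\rfloor$ users form a set $\mathcal A$ of *auditors*, and the others are *sellers*.

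- An auditor reports the first entry of her group signal. If she has no friends, she reports an independent Bernoulli$(\theta_1)$ bit.
- A seller plays a randomized response. The flip probabilities $q(c)\in[0,q_0]$ are common to all sellers.

A seller's own signal shifts the auditors' total. Her group signal also shifts that total, because it predicts her friends' signals, which other auditors copy. We cancel this second effect by subtracting a multiple of the sellers' total.

Let $\hat D$ have the size-biased law $P(\hat D=k)\propto k\rho_k$, and put
$$I=(1-2\alpha)\,\mathbb E[1/\hat D],\qquad \nu=\mathbb E[\hat D-1],\qquad \kappa=\frac{\eta\nu I}{1-\eta},$$
$$Y=\sum_{j\in\mathcal A}(X_j-\theta_1)-\kappa\sum_{j\notin\mathcal A}(X_j-\theta_0).$$
Let $Y_i$ be this sum without user $i$'s term. Write $\mathbb E_1$ for expectation given $W=1$, and define
$$V_{u,i}=e^{uY_i}\big/\mathbb E_1e^{uY}.$$

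**Lemma 3.** *For every seller $i$, every type $t=(s,c)$ of degree $k$, and $|u|\le1$,*
$$\mathbb E_1[V_{u,i}\mid T_i=t]=1+u\,\eta Ik(s-\theta_0)+O\big(|u|(q_0+|u|)+N^{-1/2}\big)+|u|\,o(1).$$
*Also, $\mathbb E_1V_{u,i}^p\le Ke^{p\kappa+Kp^2u^2N}$ for $p\ge1$. The constants and the $o(1)$ term do not depend on $q_0$, $q$ or $u$.*

For $k\ge1$, the leading term has the sign of $u(2s-1)$, whatever the user's friends have told her.

### 4.3 Payment Mechanism Design

Let $M_{-i}$ be the majority report of the other sellers, with ties resolved as $0$. In computing payments, another user's $\bot$ is read as $0$. Auditors are not paid. A seller who reports $x\in\{0,1\}$ receives
$$R_i=\frac{\vartheta Z\,\mathbf 1\{M_{-i}=x\}}{P_W(x)}+\mathbf 1\{M_{-i}=1\}\min\Big\{\frac{B'}2,\ \frac Zu\,V_{(2x-1)u,\,i}\Big\}, \tag{2}$$
where
$$B'=\min\{B,e^{rN/2}\},\qquad u=u_0\sqrt{(\ln B')/N}.$$
The constants $\vartheta,u_0,Z>0$ are chosen in Appendix E. The first term in (2) motivates users who have no friends. The second motivates all the others.

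**Theorem 2.** *Fix $r<r_{\max}$ and $\gamma>0$. For all large $N$ and all $B\ge N^{1/2+\gamma}$, we have $\mathcal L_B(r)\le KN/\tau$.*

The equilibrium is exact. The auditors' strategy is a weak best response, since it is non-disclosive and they are unpaid.

## 5 The Impact of Social Learning

### 5.1 Disclosure vs. Accuracy

Define
$$\psi(p)=\min_{v=\pm\lambda_0}\big\{\ln(1-p+pe^v)-vp\big\}.$$
This function is continuous and nonnegative on $[0,1]$, and positive on $(0,1)$. Suppose a fair bit is observed through $k$ independent copies with noise $\alpha$. Let $p^{(k)}$ be the posterior probability that it equals $1$, and put $\psi_k=\mathbb E\psi(p^{(k)})>0$. The next lemma shows that a user of degree $k$ who withholds her signal costs the collector about $\psi_k$ in log-error, or more.

**Lemma 4.** *For each $\delta>0$ there is $\varepsilon>0$ such that every strategy profile satisfies*
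$$\ln P_{\rm err}\ge-N(r_{\max}+\delta)-O(\sqrt N)+\sum_{i,k}P(D_i=k)\,\psi_k\,2^{-k}\,\#\{c\in\{0,1\}^k:\zeta_i(c)<\varepsilon\}.$$

### 5.2 Bounds on Payment

The key step is that, given the state, a capped payment can depend only weakly on a user's type.

**Lemma 5.** *For every strategy profile, user $i$, state $w$, function $F(X_{-i})\in[0,B]$, and types $t,t'$ of the same degree,*
$$\big|\mathbb E[F\mid W=w,T_i=t]-\mathbb E[F\mid W=w,T_i=t']\big|\le K\min\Big\{\tau\,\mathbb EF+\frac1N,\ \frac B{\sqrt N}\Big\}.$$

A cheap mechanism therefore acts like a genie-aided one. Such a mechanism can buy disclosure only near a single value of the posterior.

**Lemma 6.** *Fix $\varepsilon>0$. There is $K$ such that the following holds in every BNE for large $N$. Suppose $\mathbb ER_i(X)\le1/(K\tau)$, or $B\le\sqrt N/K$. Then for each degree $k$, the vectors $c\in\{0,1\}^k$ with $\zeta_i(c)\ge\varepsilon$ have their sums in a set of $\lceil\Lambda\rceil$ consecutive integers.*

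Let $h_k$ be the largest probability that a Binomial$(k,1/2)$ variable lies in a set of $\lceil\Lambda\rceil$ consecutive integers. Define
$$r_*=r_{\max}-\sum_k\rho_k\psi_k(1-h_k).$$
We have $h_k<1$ exactly when $k\ge\Lambda$. Hence $r_*<r_{\max}$ exactly when $D_{\max}\ge\Lambda$.

**Theorem 3.** *Suppose $D_{\max}\ge\Lambda$ and $r>r_*$. There is $K$ such that, for all large $N$ and all $B\ge1$,*
$$\mathcal L_B(r)\ge\frac N{K\tau}.$$
*Moreover, $\mathcal L_B(r)=\infty$ if $B\le\sqrt N/K$.*

**Corollary 1.** *Suppose $D_{\max}\ge\Lambda$, $r_*<r<r_{\max}$ and $\gamma>0$. Then, uniformly over $N^{1/2+\gamma}\le B\le e^N$,*
$$\mathcal L_B(r)=\Theta\big(N^{3/2}/\sqrt{\ln B}\big).$$

This follows from Theorems 2 and 3, since $\tau=\Theta(\sqrt{(\ln B)/N})$ in this range.

*Remarks.* For these targets, no mechanism with bounded payments attains a linear bound like that of [1, Section 5.2]. A linear total requires prizes that are exponential in $N$. Positive noise is essential. If $\alpha=0$ and everyone has exactly one friend, each user can report that friend's signal, and the collector obtains all signals for free.

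### 5.3 Numerical Example

Take $\theta_0=0.6$ and $\alpha=0.2$. Then $\Lambda\approx1.68$ and $r_{\max}\approx0.02041$. If everyone has at most one friend, every $r<r_{\max}$ costs $O(N)$.

Now give everyone two friends. Then $h_2=3/4$ and
$$\psi_2=0.32\,\psi(1/2)+0.68\,\psi(1/17)\approx0.0093,$$
so $r_*<0.89\,r_{\max}$. With cap $B=N$, every exponent in the top 11% of $(0,r_{\max})$ costs $\Theta(N^{3/2}/\sqrt{\ln N})$.

## 6 Conclusion and Future Work

For bounded degrees and noisy copies, the condition $D_{\max}\ge\Lambda$ decides whether social learning makes near-optimal accuracy superlinearly expensive under a polynomial cap. When it does, Corollary 1 gives the order of the price.

We have not located the exact exponent at which the price becomes superlinear, and $r_*$ is only an upper bound on it. We also leave open unbounded degrees, strategies that use friends' identities, and whether Theorem 2 can be attained with a symmetric equilibrium or a strict one.

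## References

1. A. B. Akbay, W. Wang and J. Zhang. Impact of social learning on privacy-preserving data collection. arXiv:1903.03165, 2019.
2. N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Economic Theory* 92, 2000.
3. B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combinatorics* 1, 1980.
4. Y. Chen, S. Feng and F.-Y. Yu. Carrot and stick: eliciting comparison data and beyond. arXiv:2410.23243, 2024.
5. J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56, 1988.
6. Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. *SODA*, 2019.
7. A. Fallah, A. Makhdoumi, A. Malekian and A. Ozdaglar. Optimal and differentially private data acquisition: central and local mechanisms. arXiv:2201.03968, 2022.
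8. A. Ghosh, K. Ligett, A. Roth and G. Schoenebeck. Buying private data without verification. *EC*, 2014.
9. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
10. N. Miller, P. Resnick and R. Zeckhauser. Eliciting informative feedback: the peer-prediction method. *Management Science* 51, 2005.
11. J. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies* 66, 1999.
12. K. Nissim, S. Vadhan and D. Xiao. Redrawing the boundaries on purchasing data from privacy-sensitive individuals. *ITCS*, 2014.
13. J. Robert. Continuity in auction design. *J. Economic Theory* 55, 1991.
14. W. Wang, L. Ying and J. Zhang. The value of privacy: strategic data subjects, incentive mechanisms and fundamental limits. arXiv:1603.06870, 2016.
15. N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

## A Proof of Lemma 1

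**(a)** Always reporting $x$ has no privacy cost, which gives the first claim.

Payments are nonnegative and $\bot$ earns nothing. So at $c$, any strategy earns at most $\sum_sP(s\mid c)\max\{\Delta_i(s,c),0\}$ more than always reporting $0$. In equilibrium this gain must cover $g(\zeta_i(c))>0$, which gives the bound on the maximum. Comparison with always reporting $1$ gives the bound on the minimum.

**(b)** Replacing $\bot$ by $0$ neither lowers the payment nor raises the privacy level. So consider binary reports, with $p_s=\sigma_i(1\mid s,c)$. Up to a constant, the utility at $c$ is $A_1p_1-A_0p_0-g(\zeta)$, where
$$A_s=P(s\mid c)\,|\Delta_i(s,c)|\in[(1-\theta_0)H,\ LH].$$
The pairs $(p_1,p_0)$ of level at most $\zeta$ form a polygon. Its vertices are $(0,0)$, $(1,1)$, $(1-q,q)$ and $(q,1-q)$, where $q=1/(1+e^\zeta)$. The last vertex is no better than the third. Hence the optimal utility is $\max\{0,\ A_1-A_0,\ \max_{\zeta\ge0}J(\zeta)\}$, where
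$$J(\zeta)=A_1-\frac{A_0+A_1}{1+e^\zeta}-g(\zeta).$$

Choose $\zeta_0$ with $2L/(1+e^{\zeta_0})\le(1-\theta_0)/2$. Then
$$J(\zeta_0)-\max\{0,A_1-A_0\}\ge(1-\theta_0)H/2-g(\zeta_0),$$
which is positive for large $H$. So the maximizer of $J$ gives a best response.

The function $J$ is strictly concave and tends to $-\infty$. Its maximizer is therefore unique and continuous in $(A_0,A_1)$. For large $H$ we have $J'(\ln((1-q_0)/q_0))>0$, so the flip probability is at most $q_0$. ∎

## B Proof of Lemma 2

Let $U=\sum_j(X_j-\frac12)$, summed over the $n$ users. Given all types, their reports are independent, and
$$\mathbb E\big[e^{\mp\lambda_0(X_j-1/2)}\mid T\big]\le e^{\mp\lambda_0(S_j-1/2)}+q_0e^{\lambda_0/2}.$$
The right side depends only on $S_j$. Its first term has mean $e^{-r_{\max}}$, using the upper sign when $W=1$ and the lower sign when $W=0$. So both $\mathbb E[e^{-\lambda_0U}\mid W=1]$ and $\mathbb E[e^{\lambda_0U}\mid W=0]$ obey the stated bound.

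Markov's inequality gives the claim for the majority. Writing $P_w$ for the law given $W=w$, Cauchy–Schwarz gives the same bound for
$$\sum_x\sqrt{P_1(x)P_0(x)}=\sum_x\sqrt{P_1(x)e^{-\lambda_0U(x)}}\ \sqrt{P_0(x)e^{\lambda_0U(x)}}.$$
This sum is at least $P_{\rm err}$. ∎

## C Proof of Theorem 1

We may assume $r>0$. Choose $q_0$ so that the base in Lemma 2 is less than $e^{-r}$. Let every user be a seller, and pay $Z\,\mathbf 1\{M_{-i}=x\}/P_W(x)$ for the report $x\in\{0,1\}$.

For every vector $q$ of flip probabilities in $[0,q_0]$, Lemma 2 gives $P(M_{-i}\ne W)=o(1)$. Types have probability bounded below, so $\Delta_i(t)=Z(m(t)+o(1))$, where
$$m(t)=\frac{P(W=1\mid t)}{P_W(1)}-\frac{P(W=0\mid t)}{P_W(0)}. \tag{3}$$
The sign of $m(t)$ is that of (1). When $k<\Lambda$, this is the sign of $2s-1$.

For a large constant $Z$, Lemma 1(b) therefore gives a continuous best-response map from the cube of vectors $q$ to itself. By Brouwer's theorem it has a fixed point, which is a BNE. Lemma 2 gives the required accuracy, and all payments are bounded by a constant. ∎

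## D Proof of Lemma 3

We use the bounded-differences inequality [9]. If $\Phi$ is a function of $n$ independent variables, each of which can change it by at most $L$, then $\mathbb Ee^{v(\Phi-\mathbb E\Phi)}\le e^{v^2nL^2/8}$.

**(I) Concentration of the graph.** Let $\Phi$ be a function of simple graphs with degrees at most $D_{\max}$. Suppose it changes by at most $1$ when an edge is added or deleted. We claim that
$$P(|\Phi-\mathbb E\Phi|>y)\le Ke^{-y^2/(KN)},\qquad \mathbb Ee^{v(\Phi-\mathbb E\Phi)}\le Ke^{Kv^2N}. \tag{4}$$

The function is $1$-Lipschitz for the size of the symmetric difference of edge sets. Extend it to multigraphs with the same Lipschitz constant. Consider the model before conditioning, with a dummy stub added when the number of stubs is odd.

Given the degrees, reveal the pairs one at a time. Any two outcomes of a step can be coupled by a switching that changes $O(1)$ edges, so Azuma's inequality applies, as in [15].

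Adding one stub can also be coupled with $O(1)$ edge changes. If there is a dummy, the new stub replaces it. Otherwise the new stub and a dummy are paired with each other, or with the two ends of a uniformly chosen pair. So the conditional mean has bounded differences in the independent degrees.

These two facts give a sub-Gaussian tail before conditioning. Conditioning multiplies probabilities by $O(1)$ and moves the mean by $O(\sqrt N)$. This proves the first bound in (4), and integration gives the second.

**(II) A local expansion.** Fix $\mathcal G$ and $W=1$. Let $\xi_j$ consist of $S_j$, the order of $j$'s stubs, the noise on the copies she receives, and her coins. These variables are independent. Both $T_j$ and $X_j$ depend only on the $\xi_l$ within distance $1$ of $j$. For degrees outside the support of $\rho$, set $q=0$.

Let $A$ be a set of one or two users, and let $Y^\circ$ be $Y$ without their terms. Put $z^\circ=\mathbb E_1[e^{uY^\circ}\mid\mathcal G]$. Let $H$ be a bounded function of the $\xi_l$ within distance $1$ of $A$. Then, with all moments taken given $\mathcal G$,
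$$\mathbb E_1[He^{uY^\circ}]=z^\circ\big(\mathbb E_1H+u\operatorname{Cov}(H,Y^\circ)+O(u^2)\big). \tag{5}$$

To see this, put $\bar H=H-\mathbb E_1H$. Let $Y'$ collect the terms of $Y^\circ$ within distance $2$ of $A$, and let $Y''$ collect those at distance at least $5$. Then $Y^\circ-Y'$ is independent of $H$, and $Y''$ is independent of $(H,Y')$. Both $Y'$ and $Y^\circ-Y''$ are bounded. Hence
$$\mathbb E_1[\bar He^{uY^\circ}]=\mathbb E_1\big[\bar H(e^{uY'}-1)e^{u(Y^\circ-Y')}\big]=\big(u\,\mathbb E_1[\bar HY']+O(u^2)\big)\,\mathbb E_1e^{uY''}.$$
Finally, $\mathbb E_1e^{uY''}=(1+O(|u|))z^\circ$ and $\mathbb E_1[\bar HY']=\operatorname{Cov}(H,Y^\circ)$. This proves (5).

**(III) Tilting the graph.** Put $z(\mathcal G)=\mathbb E_1[e^{uY}\mid\mathcal G]$ and $\delta_u=|u|(q_0+|u|)$. Given $\mathcal G$, an auditor's term in $Y$ has mean zero, and a seller's term has mean $O(q_0)$. Taking $H=e^{u(Y-Y^\circ)}$ in (5) gives
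$$\ln z(\mathcal G)=\ln z^\circ+O(\delta_u). \tag{6}$$
Adding an edge between the two users of $A$ leaves $z^\circ$ unchanged. So $\ln z$ changes by $O(\delta_u)$ per edge. By (4) and Jensen's inequality, $\mathbb E[(z/\mathbb Ez)^2]\le Ke^{K\delta_u^2N}$.

Let $\tilde P$ be the law of the graph with density $z/\mathbb Ez$. Let $\Psi$ be any function that changes by $O(1/N)$ per edge. Cauchy–Schwarz and (4) give
$$\tilde P(|\Psi-\mathbb E\Psi|>y)\le Ke^{K\delta_u^2N-Ny^2/K}.$$
Integrating the minimum of this bound and $1$ yields
$$\tilde{\mathbb E}\Psi=\mathbb E\Psi+O(\delta_u+N^{-1/2}). \tag{7}$$

**(IV) The effect of a type.** Apply (5) with $A=\{i\}$ and $H=\mathbf 1\{T_i=t\}$, and then apply (6). The probability of $t$ is the same for all graphs with $D_i=k$, so
$$\mathbb E_1[V_{u,i}\mid T_i=t]=\frac{\tilde{\mathbb E}[\mathbf 1\{D_i=k\}(1+u\chi_i)]}{P(D_i=k)}+O(\delta_u), \tag{8}$$
where $\chi_i=\mathbb E_1[Y_i\mid T_i=t,\mathcal G]-\mathbb E_1[Y_i\mid\mathcal G]$.

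Conditioning on $T_i=t$ shifts the mean of $S_i$ by $s-\theta_0$. Since her stubs are in uniform order, it shifts the mean signal of each friend by the same amount $b(c)$. Other signals are unaffected. An auditor copies a uniformly chosen friend, so a unit shift in $S_l$ shifts the auditors' total by
$$w_l=(1-2\alpha)\sum_{j\in G_l\cap\mathcal A}\frac1{D_j}.$$
Sellers report their signals up to probability $q_0$, and only $O(1)$ of them are affected. Therefore $\chi_i=\chi_i^0+O(q_0)$, where
$$\chi_i^0=(s-\theta_0)w_i+b(c)\sum_{l\in G_i}\big(w_l-\kappa\mathbf 1\{l\notin\mathcal A\}\big).$$

Both $P$ and $\tilde P$ are invariant under permutations of the sellers. We may thus replace $\mathbf 1\{D_i=k\}$ and $\mathbf 1\{D_i=k\}\chi_i^0$ by their averages over sellers, and apply (7) to each. This replaces $\tilde{\mathbb E}$ by $\mathbb E$ in (8), at a cost of $O(\delta_u+N^{-1/2})$.

It remains to compute $\mathbb E[\chi_i^0\mid D_i=k]$. Before conditioning on simplicity, explore the stubs near $i$. In the limit, each leads to a new user who is an auditor with probability $\eta$ and, independently, has degree $\hat D$. The averages over sellers are concentrated, so conditioning does not change their limits. Since $i$ is not an auditor,
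$$\mathbb E[\chi_i^0\mid D_i=k]\to(s-\theta_0)k\eta I+b(c)\,k\big(\nu\eta I-\kappa(1-\eta)\big).$$
The last term vanishes by the choice of $\kappa$. This proves the first claim.

**(V) Moments.** Apply bounded differences to $Y$ given $\mathcal G$, and apply (4) to $\mathbb E_1[Y\mid\mathcal G]$. This gives $\mathbb E_1e^{v(Y-\mathbb E_1Y)}\le Ke^{Kv^2N}$. The second claim follows by taking $v=pu$, because $|Y-Y_i|\le\kappa$ and $\mathbb E_1e^{uY}\ge e^{u\mathbb E_1Y}$. ∎

## E Proof of Theorem 2

Theorem 1 covers $D_{\max}=0$, so assume $D_{\max}\ge1$ and $r>0$. Fix $\eta$ with $(1-\eta)r_{\max}>r$. For all small enough $q_0$, Lemma 2 gives $P_{\rm err}\le e^{-rN}$. It also gives $P(M_{-i}\ne W)\le Ke^{-rN}$.

We first simplify (2). Since $B'\le e^{rN/2}$, replacing $M_{-i}$ by $W$ changes the expected payment for either report by $o(1)$.

Next let $p=\lceil2+1/\gamma\rceil$. For large $N$ we have $B'\ge N^{1/2+\gamma}$, so $1/u\le(B')^{1/(1+2\gamma)}/u_0$. By Lemma 3, removing the truncation at $B'/2$ then changes the expected payment by at most
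$$\frac{(Z/u)^p\,\mathbb E_1V_{\pm u,i}^p}{(B'/2)^{p-1}}=O\Big((B')^{\,1-\frac{2\gamma p}{1+2\gamma}+Kp^2u_0^2}\Big).$$
This is $o(1)$ once $Kp^2u_0^2\le1/2$, because $2\gamma p/(1+2\gamma)\ge2$. Both errors remain $o(1)$ after conditioning on a type.

We have $u\le u_0\sqrt{r/2}$ and $u\sqrt N\to\infty$. With $m(t)$ as in (3), Lemma 3 now gives
$$\frac{\Delta_i(t)}Z=\vartheta\,m(t)+2P(W=1\mid t)\,\eta Ik(s-\theta_0)+O(q_0+u_0)+o(1),$$
uniformly in $q$ and $B$. We choose the remaining constants in this order.

1. Take $\vartheta$ so small that the second term dominates the first whenever $k\ge1$. That term has the sign of $2s-1$. When $k=0$, only the first term remains, and it also has this sign.
2. Take $q_0$ and $u_0$ so small that $(2s-1)\Delta_i(t)/Z$ lies between two positive constants, for all types and all large $N$. These constants do not depend on $Z$.
3. Take $Z$ so large that Lemma 1(b) applies.

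For large $N$, the payments in (2) are at most $B'\le B$. The mechanism depends on $q$ only through the normalizers $\mathbb E_1e^{\pm uY}$, which are continuous in $q$. All sellers have the same $\Delta_i$. So Lemma 1(b) defines a continuous map from the cube of vectors $q$ to itself.

At a Brouwer fixed point, every seller plays a best response to the corresponding mechanism. So does every auditor, whose payment is identically zero and whose privacy cost is zero. This is a BNE.

Each seller's expected payment is $O(1/u)$. Since $\ln B'\ge\min\{\ln(NB),N\}/K$, we have $1/u=O(1/\tau)$. ∎

## F Proof of Lemma 4

Reveal to the collector the pairing, all group signals and all reports, and call this observation $O$. This can only reduce his error. Let $Q$ be the law in which the signals are independent fair bits and everything else is generated as before. The law $P_w$ given $W=w$ satisfies
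$$\frac{dP_w}{dQ}=\exp\Big(-Nr_{\max}+(2w-1)\lambda_0\sum_i\big(S_i-\tfrac12\big)\Big).$$

Given $O$, the likelihood of the signals factors over users. The factor for $i$ involves only the copies of $S_i$ and $\sigma_i(X_i\mid S_i,C_i)$. So under $Q$, the signals are conditionally independent, with means $p_i=Q(S_i=1\mid O)$. Taking the conditional expectation of the density gives, for both $w$,
$$\ln\frac{P_w(O)}{Q(O)}\ge-Nr_{\max}-\lambda_0\Big|\sum_i\big(p_i-\tfrac12\big)\Big|+\sum_i\psi(p_i).$$

We have $P_{\rm err}\ge\min_wP_W(w)\cdot\mathbb E_Q\min_w\{P_w(O)/Q(O)\}$. Also,
$$\mathbb E_Q\Big|\sum_i\big(p_i-\tfrac12\big)\Big|\le\mathbb E_Q\Big|\sum_i\big(S_i-\tfrac12\big)\Big|\le\frac{\sqrt N}2.$$
Jensen's inequality therefore yields
$$\ln P_{\rm err}\ge-Nr_{\max}-O(\sqrt N)+\sum_i\mathbb E_Q\psi(p_i).$$

Given $D_i=k$, the vector $C_i$ is uniform under $Q$. It is independent of $S_i$ and of the $k$ copies of $S_i$. If $\zeta_i(C_i)<\varepsilon$, the log-odds of $p_i$ are within $\varepsilon$ of those of $p^{(k)}$, the posterior computed from these copies alone. Since $\psi$ is nonnegative and uniformly continuous, a small enough $\varepsilon$ ensures
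$$\psi(p_i)\ge\mathbf 1\{\zeta_i(C_i)<\varepsilon\}\,\psi(p^{(k)})-\delta.$$
Taking expectations and summing over $i$ proves the lemma. ∎

## G Proof of Lemma 5

Given $T_{-i}$, the reports $X_{-i}$ are independent of $W$, $T_i$ and the graph. We may therefore replace $F$ by $\mathbb E[F\mid T_{-i}]$, a function of $T_{-i}$ with values in $[0,B]$. Let $k$ be the common degree of $t$ and $t'$. If $k=0$, the difference is zero, so assume $k\ge1$.

**(I) Removing user $i$.** Condition on $W=w$ and on a degree sequence with $D_i=k$. Let $M$ be the number of stubs, and let $\Omega$ be the set of simple pairings. The pairing is uniform on $\Omega$.

Write $\pi_s=P(S_j=s\mid W=w)$, and let $\varphi(c\mid s)$ be the copying channel. The *label* of a stub is the pair (its owner's signal, the copy it carries). For labels $a=(s,c)$ and $b=(s',c')$, put
$$\pi_a=\pi_s,\qquad \omega(a,b)=\varphi(c\mid s')\,\varphi(c'\mid s).$$
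Both are bounded away from zero. Moreover,
$$\sum_b\omega(a,b)\pi_b=\bar\varphi(c),$$
where $\bar\varphi(c)$ is the probability that a copy equals $c$ in state $w$.

A pairing together with a type profile has probability
$$|\Omega|^{-1}\prod_j\pi_{s_j}\prod_{\text{edges}}\omega.$$
Delete the factor $\pi_{s_i}$ and the $k$ factors of the edges at $i$. What remains is a measure $\mu$ on pairs (pairing, $t_{-i}$). The deleted product sums over $t_i$ to at least $\alpha^k$, so $\mu\le\alpha^{-k}P$.

Let $\beta=(\beta_1,\dots,\beta_k)$ be the labels of the stubs paired with those of $i$. For a vector $\mathbf b$ of $k$ labels, define
$$A(\mathbf b)=\frac{\mu[F\,\mathbf 1\{\beta=\mathbf b\}]}{\prod_l\pi_{b_l}},$$
where $\mu[\cdot]$ denotes integration. Since $P(T_i=(s,c))=\pi_s\prod_l\bar\varphi(c_l)$,
$$\mathbb E[F\mid T_i=(s,c)]=\sum_{\mathbf b}A(\mathbf b)\prod_{l=1}^k\frac{\omega((s,c_l),b_l)\,\pi_{b_l}}{\bar\varphi(c_l)}. \tag{9}$$
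This is a convex combination of the values $A(\mathbf b)$. It suffices to show that these values are close to each other.

**(II) Switching.** Let $n_{ab}$ count the ordered pairs of matched stubs that have labels $(a,b)$ and do not belong to $i$. Put
$$\Xi=\frac1M\Big(1+\max_{a,b}\big|n_{ab}-M\pi_a\pi_b\,\omega(a,b)\big|\Big)\le2.$$

Let $\mathbf b$ and $\mathbf b'$ differ only in coordinate $l$, where they equal $a$ and $a'$. Fix any label $e$. Take a configuration with $\beta=\mathbf b$. Let $h$ be the $l$-th stub of $i$, and let $h'$ be its partner. For a pair $(y,y')$ counted by $n_{ea'}$, replace
$$\{h,h'\},\ \{y,y'\}\qquad\text{by}\qquad\{h,y'\},\ \{y,h'\},$$
and keep $t_{-i}$ unchanged.

Call the pair *admissible* if the new pairing is simple. It can be inadmissible only if $y'$ belongs to a friend of $i$, or if $y$ belongs to the owner of $h'$ or to one of her friends. So at most $3D_{\max}^2$ pairs are inadmissible.

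After the switch, $\beta=\mathbf b'$. The pair $(y,h')$ is then admissible, has labels $(e,a)$, and reverses the switch. The value of $F$ is unchanged, and $\mu$ is multiplied by $\omega(e,a)/\omega(e,a')$. Writing $n^*$ for the counts of admissible pairs, this bijection gives
$$\mu\Big[F\,\mathbf 1\{\beta=\mathbf b\}\frac{n^*_{ea'}}{\omega(e,a')}\Big]=\mu\Big[F\,\mathbf 1\{\beta=\mathbf b'\}\frac{n^*_{ea}}{\omega(e,a)}\Big].$$

The two fractions equal $M\pi_e\pi_{a'}+O(M\Xi)$ and $M\pi_e\pi_a+O(M\Xi)$, respectively. Also, $\pi_{a'}\prod_j\pi_{b_j}=\pi_a\prod_j\pi_{b'_j}$. Dividing by $M\pi_e$ times this common value gives
$$|A(\mathbf b)-A(\mathbf b')|\le K\mu[F\Xi]\le K\,\mathbb E[F\Xi].$$
Changing one coordinate at a time extends this bound to all $\mathbf b,\mathbf b'$.

Given $W=w$ and $D_i=k$, the type $T_i$ is independent of the degree sequence. Averaging (9) over that sequence therefore bounds the difference in the lemma by
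$$K\,\mathbb E[F\Xi\mid W=w,D_i=k]. \tag{10}$$

**(III) The tail of $\Xi$.** Given the pairing and the state, $n_{ab}$ has mean $(M-2k)\pi_a\pi_b\,\omega(a,b)$. It depends on at most $2M$ independent signals and noise bits, each of which changes it by at most $2D_{\max}$. Bounded differences give a tail bound $Ke^{-My^2/K}$ for $\Xi$.

The event $M<N/K$ has probability at most $Ke^{-N/K}$, and $\Xi\le2$. Hence
$$P(\Xi>y\mid W=w,D_i=k)\le Ke^{-Ny^2/K}.$$

This gives three bounds on (10).

- It is at most $KB/\sqrt N$, since $F\le B$ and $\Xi$ has conditional mean $O(N^{-1/2})$.
- It is at most $K\,\mathbb EF$, since $\Xi\le2$.
- It is at most $Ky\,\mathbb EF+KBe^{-Ny^2/K}$ for every $y>0$.

In the last bound, take $y$ to be a large multiple of $\sqrt{\ln(NB)/N}$. Together, the three bounds prove the lemma. ∎

## H Proof of Lemma 6

Fix a degree $k$ and a reference type $t_0$ of that degree. Put
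$$a_w=\mathbb E[R_i(1,X_{-i})-R_i(0,X_{-i})\mid W=w,T_i=t_0],\qquad \ell(t)=\sum_wP(W=w\mid t)\,a_w.$$
Apply Lemma 5 to $F=R_i(x,X_{-i})$ for $x=0,1$. By Lemma 1(a), $\mathbb EF\le\mathbb ER_i(X)$. So under either hypothesis, with $K$ and $N$ large enough,
$$|\Delta_i(t)-\ell(t)|<g(\varepsilon)$$
for all types $t$ of degree $k$.

Suppose $\zeta_i(c)\ge\varepsilon$, and let $f$ be the sum of $c$. By Lemma 1(a), $\ell(0,c)$ and $\ell(1,c)$ have strictly opposite signs. Since $\ell$ is affine in the posterior, it vanishes at exactly one value of the log-likelihood ratio. By (1), this value is at distance less than $\lambda_0$ from $(2f-k)\lambda_1$.

If two such vectors have sums $f$ and $f'$, then $2|f-f'|\lambda_1<2\lambda_0$. That is, $|f-f'|<\Lambda$. ∎

## I Proof of Theorem 3

Put $\Gamma=r_{\max}-r_*>0$ and $\delta=(r-r_*)/4$. Take $\varepsilon$ from Lemma 4. Consider a BNE with $P_{\rm err}\le e^{-rN}$, and let $n$ be the number of users who satisfy the conclusion of Lemma 6.

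For each such user and each degree $k$, at least a fraction $1-h_k$ of the vectors $c$ have $\zeta_i(c)<\varepsilon$. Since $P(D_i=k)\to\rho_k$, Lemma 4 gives
$$-rN\ge-N(r_{\max}+\delta)+n\Gamma-o(N).$$
Thus $n\Gamma\le(\Gamma-3\delta+o(1))N$. For large $N$, it follows that $N-n\ge2\delta N/\Gamma$.

By Lemma 6, each of these $N-n$ users receives more than $1/(K\tau)$ in expectation. This proves the payment bound.

If $B\le\sqrt N/K$, Lemma 6 applies to every user, so $n=N$. This is a contradiction, and no such equilibrium exists. ∎
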